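\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cco}{\operatorname{\overline{co}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\Tan}{Tan}

\title{Data-dependent characterizations of the subdifferential of
nonconvex pointwise suprema}
\author{Claude}
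\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a formula for the subdifferential of the supremum of an arbitrary
family of lower semicontinuous functions on a Banach space, with versions in
locally convex spaces. It involves only subgradients of the individual
functions, weighted by their gaps to the supremum and by their linearization
errors. As an upper estimate, it needs no convexity, Lipschitz, compactness or
qualification assumption. It is an equality, for both the Fr\'echet and the
Clarke subdifferential, when the convexity defect of each function is
controlled by its gap, and the control required is optimal. This extends to
nonconvex data, and corrects, a formula of Caro and Hantoute that fails as
stated. We also characterize the convex functions for which their version is
valid in every representation, and we derive qualification-free
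Karush--Kuhn--Tucker conditions for nonconvex infinite programs.
\end{abstract}

\noindent\textbf{Keywords:} Supremum function, nonconvex subdifferentials,
normal cone to the domain, optimality conditions

\section{Introduction}

A pointwise supremum $f:=\sup_{t\in T}f_t$ appears whenever many constraints or
scenarios are merged into one function, and optimality conditions for such
models require the subdifferential of $f$ in terms of the $f_t$. For convex
data this calculus goes back to \cite{Val,Br}. The general formula of
\cite{HLZ} holds in every locally convex space, but it contains normal cones to
finite-dimensional sections of $\dom f$. Variants with exact subgradients at
nearby points appear in \cite{CHLV}, and formulas that couple multipliers and
tolerances across the indices appear in \cite{HS,PA1}.

For compact index sets, the normal cones were replaced in \cite{CHL} by
weighted $\eps$-subdifferentials of the non-active functions. Caro and Hantoute
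\cite[Theorem 12]{CH} state the following extension to all families of lower
semicontinuous (lsc) convex functions:
\begin{equation}\label{CH}
\partial f(x)=\bigcap_{\eps>0}\cco\bigl(A_\eps(x)+\eps(B_\eps(x)\cup
C_\eps(x)\cup\{\theta\})\bigr).
\end{equation}
Here $\theta$ is the origin, $g_t:=f(x)-f_t(x)$ is the \emph{gap} of $f_t$,
$T_\eps(x):=\{t:g_t\le\eps\}$, the set $\cP$ indexes the proper functions, and
\[
A_\eps(x):=\!\!\bigcup_{t\in T_\eps(x)}\!\!\partial_\eps f_t(x),\quad
B_\eps(x):=\!\!\bigcup_{t\in\cP\setminus T_\eps(x)}\!\!
\partial_\eps(\rho_tf_t)(x),\quad
C_\eps(x):=\bigcup_{t\notin\cP}\mathrm N^\eps_{\dom f_t}(x),
\]
with $\rho_t:=\eps/\max\{2g_t-\eps,\eps\}$. Certain larger weights are also
allowed in \cite{CH}.

Less is known for nonconvex data. The estimates in \cite[Theorem 2.8.2]{Cl} and
\cite{MN} assume a common Lipschitz constant; see also \cite{ZN} for subsmooth
families and \cite{LT} for fuzzy rules. The closest general result is due to
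P\'erez-Aros \cite[Theorem 3.8]{PA2}. It bounds the Fr\'echet subdifferential
of an arbitrary lsc supremum on an Asplund space by means of finite
subfamilies, intermediate base points and two nested limits.

We ask whether a formula of type \eqref{CH}, in which each function contributes
separately, needs convexity at all. Formula \eqref{CH} itself must be changed,
because it fails for convex functions on $\R$ (Example \ref{ex:false}). For a
subgradient $y^*\in\partial f_t(y)$, let
\[
e_t(y,y^*):=f_t(x)-f_t(y)-\ip{y^*}{x-y}
\]
be its \emph{linearization error} at $x$, a quantity familiar from bundle
methods. Our replacement for the right-hand side of \eqref{CH} is
\begin{equation}\label{S}
\cS(x):=\bigcap_{\eps>0,\ U}\cS_{\eps,U},\qquad
\cS_{\eps,U}:=\cco\bigl(\cA_{\eps,U}+\eps(\cB_U\cup\{\theta\})\bigr),
\end{equation}
where $U$ runs over the neighborhoods of $\theta$ and:
\begin{itemize}
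\item $\cA_{\eps,U}$ consists of the $y^*\in\partial f_t(y)$ with
$t\in T_\eps(x)$, $y\in x+U$, $|f_t(y)-f_t(x)|\le\eps$ and
$|\ip{y^*}{y-x}|\le\eps$;
\item $\cB_U$ consists of the weighted subgradients
\[
\frac{y^*}{1+g_t+|e_t(y,y^*)|},\qquad t\in T,\ y\in x+U,\ y^*\in\partial f_t(y),
\]
so that active and non-active functions enter it in the same way.
\end{itemize}
For lsc functions on a Banach space, Theorem \ref{main} gives three conclusions.
\begin{enumerate}
\item With no further assumption, $\cS(x)$ contains the radial subdifferential
of $f$ at $x$, and hence the Fr\'echet subdifferential.
\item If the convexity defect of $f_t$ is $O(1+g_t)$, then $\cS(x)$ also
contains the Clarke subdifferential.
\item If the defect is $o(1)+O(g_t)$, then all three subdifferentials are equal
to $\cS(x)$.
\end{enumerate}
The condition in the last item covers all convex families and all uniformly
approximately convex ones. It lets non-active functions be increasingly
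nonconvex as their gaps grow, and its dependence on the gap cannot be improved
(Proposition \ref{sharp}). For irregular data we do not claim that $\cS(x)$ is
smaller than the estimate in \cite{PA2}, which concerns a smaller
subdifferential.

For lsc convex functions on any locally convex space, the theorem yields
\eqref{CH} with a corrected set $B_\eps(x)$ (Corollary \ref{convex}). That
special case can also be derived from \cite{HS,PA1}; the main novelty here is
the removal of convexity. In addition, Theorem \ref{range} determines exactly
when the uncorrected formula holds for every representation of a given convex
function. As for the tools, enlargements like $\cA_{\eps,U}$ come from
\cite{Th,CHLV} in the convex case and from Jules and Lassonde \cite{JL}, who
bound the radial derivative of a single lsc function in this way. Weighting by
the gap comes from \cite{CHL,CH}.

Section \ref{s2} contains the notation and a mean value lemma. Section \ref{s3}
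treats the normal cone to $\dom f$, and Section \ref{s4} proves the main
theorem and its sharpness. Optimality conditions follow in Section \ref{s5}.
Section \ref{s6} returns to \eqref{CH}.

\section{Notation and preliminaries}\label{s2}

Throughout, $X$ is a real Hausdorff locally convex space, $X^*$ carries the
weak$^*$ topology, and $\cN$ is the family of closed convex balanced
neighborhoods of $\theta$ in $X$. We write $\sigma_A$, $\mathrm I_A$, $A^-$ and
$[\,\cdot\,]_\infty$ for the support function, indicator function, negative
dual cone and recession cone. For nonempty $A\subset X^*$,
\begin{equation}\label{rec}
[\cco A]_\infty=(\dom\sigma_A)^-.
\end{equation}
The class of proper lsc convex functions is $\Gamma_0(X)$. Each
$h\in\Gamma_0(X)$ is the supremum of its continuous affine minorants. For
$y\in\dom h$ and $\delta\ge0$, put
$\partial_\delta h(y):=\{a\in X^*:\ip a{\cdot-y}\le h-h(y)+\delta\}$ and
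$\mathrm N^\delta_D:=\partial_\delta\mathrm I_D$. For $\delta>0$ the set
$\partial_\delta h(y)$ is nonempty and \cite[Theorem 2.4.11]{Za}
\begin{equation}\label{supp}
\sigma_{\partial_\delta h(y)}(u)=\inf_{s>0}\frac{h(y+su)-h(y)+\delta}{s}
\ge h'(y;u).
\end{equation}

Let now $h:X\to\R\cup\{+\infty\}$ be arbitrary and $y\in\dom h$. The upper and
lower limits of $(h(y+su)-h(y))/s$ as $s\downarrow0$ are denoted by
$\overline Dh(y;u)$ and $\underline Dh(y;u)$, and by $h'(y;u)$ when they agree.
The \emph{radial subdifferential} is
\[
\partial_rh(y):=\{y^*\in X^*:\ip{y^*}u\le\overline Dh(y;u)\text{ for all }u\in X\}.
\]
A vector $v$ belongs to the Clarke tangent cone $\Tan_E(w)$ if, for every
neighborhood $W$ of $v$, there is $s_0>0$ such that $w'+sW$ meets $E$ for all
$w'\in E$ near $w$ and all $s\in\,]0,s_0]$. In particular, if a map $\Phi$ is
continuous at $w$, then
\begin{equation}\label{tan}
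\begin{gathered}
(1-s)w'+s\Phi(w')\in E\ \text{ for all }w'\in E\text{ near }w
\text{ and all }s\in\,]0,s_0]\\
\Longrightarrow\quad\Phi(w)-w\in\Tan_E(w).
\end{gathered}
\end{equation}
The Clarke subdifferential $\partial_Ch(y)$ consists of the $y^*$ with
$\ip{y^*}u\le c$ for all $(u,c)\in\Tan_{\epi h}(y,h(y))$. If $h$ is locally
Lipschitz (with respect to continuous seminorms), this set is nonempty, convex
and compact, and its support function is Clarke's derivative
$h^\circ(y;\cdot)$, which is continuous \cite{Ro,Cl}. In a normed space, the
Fr\'echet subdifferential $\partial_Fh(y)$ is contained in both
$\partial_rh(y)$ and $\partial_Ch(y)$. All subdifferentials are empty outside
$\dom h$, and for $h\in\Gamma_0(X)$ they equal the Fenchel subdifferential.

We work in any one of three settings:
\begin{itemize}
\item[(S1)] $X$ is a Banach space, the data functions are lsc with values in
$\R\cup\{+\infty\}$, and $\partial=\partial_C$;
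\item[(S2)] the same, with $X$ Asplund and $\partial=\partial_F$;
\item[(S3)] $X$ is any locally convex space, each data function is locally
Lipschitz, with no uniformity in the index, and $\partial=\partial_C$.
\end{itemize}
In (S1) and (S2) we use the following sum rule; see \cite[Section 2.9]{Cl} and
\cite[Theorem 2.33]{Mo}. Suppose that $h$ is lsc, $\varphi$ is convex and
Lipschitz, and $h+\varphi$ has a finite local minimum at $\bar y$. Then for
each $\tau>0$ there are $y,w$ within $\tau$ of $\bar y$, $y^*\in\partial h(y)$
and $w^*\in\partial\varphi(w)$ with $|h(y)-h(\bar y)|\le\tau$ and
$\|y^*+w^*\|\le\tau$.

The next lemma is a variant of Zagrodny's mean value theorem \cite{Zag}, proved
by the usual penalization (compare \cite{JL}). It controls one linearization at
both ends of a segment.

\begin{lem}\label{mv}
Let $h$ be a function as in \textup{(S1)}, \textup{(S2)} or \textup{(S3)}. Let
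$w\in\dom h$, $z\in X$, $\tau>0$, $U\in\cN$, and let $\gamma<h(z)$ be real.
Then there are $v\in[w,z]$, $y\in v+U$ and $y^*\in\partial h(y)$ such that
$\ell:=h(y)+\ip{y^*}{\cdot-y}$ satisfies
\[
\ell(w)\le h(w)+\tau,\qquad\ell(z)>\gamma,\qquad|\ell(v)-h(y)|\le\tau.
\]
\end{lem}

\begin{proof}
We may take $w=\theta$. Put $J:=[\theta,z]$.

\textbf{Step 1.} There is a continuous affine function $a$ with
$\min_J(h-a)=0$ and $a(z)>\gamma$, and with $a(z)<h(z)$ if $z\ne\theta$. For
$z=\theta$, take $a\equiv h(\theta)$. Otherwise fix
$\gamma'\in\,]\gamma,h(z)[$. The function $s\mapsto(\gamma'-h(sz))/(1-s)$ is
upper semicontinuous on $[0,1[$, is finite at $0$, and tends to $-\infty$ as
$s\uparrow1$. So it has a finite maximum $\zeta$, and any continuous affine $a$
with $a(sz)=\gamma'-\zeta(1-s)$ will do.

\textbf{Step 2.} Assume (S1) or (S2). Let $a^*$ be the linear part of $a$, and
put $k:=h-a$ and $d:=\operatorname{dist}(\cdot,J)$. Since $J$ is compact, each
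open set $[k>-\beta]$ with $\beta>0$ contains $[d\le\delta]$ for some
$\delta>0$. Hence $k\ge-1$ on some set $W:=[d\le\delta]$, and
$m_n:=\inf_W(k+nd)\to0$.

Ekeland's principle, started at a zero of $k$ in $J$, gives $\bar y_n\in W$
with $(k+2nd)(\bar y_n)\le0$ that minimizes $k+2nd+n^{-1}\|\cdot-\bar y_n\|$ on
$W$. Then $m_n+nd(\bar y_n)\le0$, so $nd(\bar y_n)\to0$ and $k(\bar y_n)\to0$.
For large $n$ the point $\bar y_n$ is interior to $W$. The sum rule with
accuracy $n^{-2}$, together with the convex sum rule, gives $y_n,w_n$ within
$n^{-2}$ of $\bar y_n$, $y_n^*\in\partial h(y_n)$ and
$v_n^*\in\partial(2nd)(w_n)$ such that
\[
k(y_n)\to0,\qquad\|y_n^*-a^*+v_n^*\|\to0.
\]
Let $v_n\in J$ be a point nearest to $w_n$. Since $\|v_n^*\|\le2n$ and
$n\|y_n-v_n\|\to0$, the functions $\ell_n:=h(y_n)+\ip{y_n^*}{\cdot-y_n}$ satisfy
\begin{equation}\label{elln}
\ell_n(v)=a(v)-\ip{v_n^*}{v-v_n}+o(1)\quad\text{uniformly for }v\in J.
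\end{equation}
Moreover,
\[
\ip{v_n^*}{v-v_n}\le-2nd(w_n)+2n\|w_n-v_n\|=0\qquad(v\in J).
\]
If $z\ne\theta$, then $k(z)>0$ and lower semicontinuity force $v_n\ne z$ for
large $n$. Thus $v_n$ is either $\theta$ or a relative interior point of $J$,
and in both cases $\ip{v_n^*}{v_n}=0$. Now \eqref{elln} gives
\[
\ell_n(\theta)\to a(\theta)\le h(\theta),\qquad
\liminf_n\ell_n(z)\ge a(z)>\gamma,\qquad\ell_n(v_n)-h(y_n)\to0.
\]
Any sufficiently large $n$ yields the conclusion.

\textbf{Step 3.} Assume (S3) and put $\phi(s):=h(sz)$ for $s\in\R$. From
$\phi^\circ(s;\pm1)\le h^\circ(sz;\pm z)$ we get
$\partial_C\phi(s)\subset\{\ip{y^*}z:y^*\in\partial_Ch(sz)\}$. It remains to
apply the case (S1) to $\phi$ and the segment $[0,1]$.
\end{proof}

\section{The normal cone to the domain}\label{s3}

Let $\{f_t\}_{t\in T}$ be a family in one of the three settings, let
$f:=\sup_tf_t$, and let $f(x)\in\R$. The sets $\cA_{\eps,U}$ and $\cB_U$ are
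those of the introduction, with $U\in\cN$. Put
\[
K:=\{u\in X:x+su\in\dom f\text{ for all small }s>0\},\qquad
\mathrm N_{\dom f}(x):=K^-.
\]
This is the usual normal cone when $\dom f$ is convex. We fix a continuous
seminorm $p$ on $X$, which is the norm when $X$ is normed.

\begin{defi}
The \emph{convexity defect} $\omega\in[0,+\infty]$ of the family at $x$ is the
infimum of the numbers $\eta\ge0$ for which there are $\kappa\ge0$ and
$V\in\cN$ such that
\begin{equation}\label{D}
f_t((1-s)y+sz)\le(1-s)f_t(y)+sf_t(z)+s(1-s)(\eta+\kappa g_t)\,p(z-y)
\end{equation}
for all $t\in T$, $y,z\in x+V$ and $s\in\,]0,1[$.
\end{defi}

For a single function on a normed space, $\omega=0$ is the approximate
convexity of Ngai, Luc and Th\'era \cite{NLT}. Convex families have $\omega=0$.
More generally, suppose that on a common neighborhood of $x$ each $f_t$ is the
sum of a convex function and an $L_t$-Lipschitz function. Then \eqref{D} holds
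with $2L_t$ in place of $\eta+\kappa g_t$. So $\omega<\infty$ if
$L_t\le L(1+g_t)$ for some constant $L$, and $\omega=0$ if $L_t\le Lg_t$.

In the proofs of Sections \ref{s3}, \ref{s4} and \ref{s6} we normalize
$x=\theta$ and $f(x)=0$. The linearization $\ell=f_t(y)+\ip{y^*}{\cdot-y}$ then
reads
\begin{equation}\label{lin}
\ell(z)=\ip{y^*}z-g_t-e_t(y,y^*).
\end{equation}

\begin{lem}\label{basic}
\textup{(i)} The sets $\cA_{\eps,U}$ and $\cB_U$ are nonempty, and
$\dom\sigma_{\cB_U}\subset\dom\sigma_{\cA_{\eps,U}}$.

\textup{(ii)} If \eqref{D} holds, $y\in x+\frac12V$, $y^*\in\partial f_t(y)$
and $z\in x+V$, then
\begin{align}
e_t(y,y^*)&\ge-(\eta+\kappa g_t)\,p(y-x),\label{elow}\\
\ip{y^*}{z-x}&\le f(z)-f(x)+g_t+e_t(y,y^*)+(\eta+\kappa g_t)\,p(z-y).\label{up}
\end{align}
\end{lem}

\begin{proof}
(i) Take $t\in T_\eps(x)$ and apply Lemma \ref{mv} to $f_t$ with $w=z=x$,
$\tau=\eps/2$ and $\gamma=f_t(x)-\tau$. This gives an element of
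$\cA_{\eps,U}$. Every element of $\cA_{\eps,U}$ has $g_t\le\eps$ and
$|e_t|\le2\eps$, so $\cA_{\eps,U}\subset[1,1+3\eps]\,\cB_U$.

(ii) If $f_t(z)$ is finite, apply \eqref{tan} to $\epi f_t$ at $(y,f_t(y))$ with
\[
\Phi(y',r'):=\bigl(z,\ f_t(z)+(\eta+\kappa g_t)p(z-y')\bigr).
\]
Since $y^*\in\partial_Cf_t(y)$, we obtain
$\ell(z)\le f_t(z)+(\eta+\kappa g_t)p(z-y)$. This is \eqref{elow} for $z=x$,
and it implies \eqref{up} by \eqref{lin}.
\end{proof}

The following lemma is the central step. A one-sided bound on the weighted
subgradients produces a step length that works for all indices at once.

\begin{lem}\label{key}
Let $0<\eps\le1$, $U\in\cN$, $u\in\dom\sigma_{\cB_U}$, and let
$c>\sigma_{\cA_{\eps,U}}(u)$ be real. Then:
\begin{itemize}
\item[\textup{(a)}] $f(x+su)\le f(x)+cs$ for all small $s>0$;
\item[\textup{(b)}] if $\omega<\infty$, then $(u,c)\in\Tan_{\epi f}(x,f(x))$.
\end{itemize}
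\end{lem}

\begin{proof}
\textbf{Step 1.} Choose $M>\max\{\sigma_{\cB_U}(u),|c|\}$, put
$\mu:=\eps/(32M)$, and take $\beta\in\,]0,\eps/48]$ with
\begin{equation}\label{beta}
3\beta<\mu\bigl(c-\sigma_{\cA_{\eps,U}}(u)\bigr).
\end{equation}
For (a), let $U':=U$ and $(w,r):=(\theta,0)$. For (b), use \eqref{elow} to
choose $U'\in\cN$ with $U'\subset U$ such that
\begin{equation}\label{ebeta}
e_t(y,y^*)\ge-\beta(1+g_t)
\end{equation}
for all $t\in T$, $y\in U'$ and $y^*\in\partial f_t(y)$, and let $(w,r)$ be any
point of $\epi f$ with $w\in\frac14U'$ and $|r|\le\eps/3$. In both cases fix
$s_0\in\,]0,1/9]$ with $s_0\mu u\in\frac14U'$. We shall prove that
\begin{equation}\label{star}
f((1-s)w+s\mu u)\le(1-s)r+s\mu c\qquad(0<s\le s_0).
\end{equation}
This gives (a) directly, and it gives (b) by \eqref{tan} with
$\Phi\equiv\mu(u,c)$.

Suppose that \eqref{star} fails for some $s$. Then some $f_t$ exceeds
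$\gamma:=(1-s)r+s\mu c$ at $z:=(1-s)w+s\mu u$. Apply Lemma \ref{mv} to $f_t$
with $\tau:=s\beta$ and the neighborhood $\frac12U'$. As
$[w,z]\subset\frac12U'$, we obtain $v\in[w,z]$, $y\in U'$ and
$y^*\in\partial f_t(y)$ with $|\ell(v)-f_t(y)|\le s\beta$ and
\begin{equation}\label{two}
\ell(w)\le f_t(w)+s\beta\le r+s\beta,\qquad
(1-s)(\ell(w)-r)+s(\ell(\mu u)-\mu c)>0.
\end{equation}
Write $e:=e_t(y,y^*)$, $\xi:=\ip{y^*}u$ and $\nu:=g_t+|e|$. Inequality
\eqref{ebeta} holds for this subgradient in case (a) as well, because there
$e=f_t(w)-\ell(w)\ge-s\beta$.

\textbf{Step 2.} We show that $y^*\notin\cA_{\eps,U}$. By \eqref{lin} and
\eqref{two},
\begin{equation}\label{far}
\mu\xi-g_t-e=\ell(\mu u)>\mu c-\beta.
\end{equation}
By \eqref{ebeta}, $\nu\le g_t+e+2\beta(1+\nu)$. Since $\beta\le1/4$, it follows
that
\begin{equation}\label{nu}
0\le\nu\le2(g_t+e)+4\beta<2\mu(\xi-c)+6\beta.
\end{equation}
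Together with \eqref{beta}, this gives
$\xi>c-3\beta/\mu>\sigma_{\cA_{\eps,U}}(u)$.

\textbf{Step 3.} We show that $y^*\in\cA_{\eps,U}$, a contradiction. As
$y^*/(1+\nu)\in\cB_U$, we have $\xi\le M(1+\nu)$. So \eqref{nu} yields
$\nu<\frac{\eps}{16}(2+\nu)+\frac\eps8$, and therefore $\nu<\eps/3$. In
particular $t\in T_\eps(x)$. By \eqref{far},
\[
-\eps/2\le\mu c-\beta<\ell(\mu u)\le\mu M(1+\nu)+\nu\le\eps/2.
\]
Thus $\ell(\mu u)-\mu c\le\eps$, and \eqref{two} gives $|\ell(w)-r|\le2s\eps$.
Since $v=(1-s')w+s'\mu u$ for some $s'\in[0,s]$,
\[
|f_t(y)|\le|\ell(w)|+s|\ell(\mu u)|+s\beta\le|r|+3s\eps\le2\eps/3.
\]
Hence $|f_t(y)-f_t(\theta)|=|f_t(y)+g_t|\le\eps$ and
$|\ip{y^*}y|=|f_t(y)+g_t+e|\le\eps$, as required.
\end{proof}

\begin{theo}\label{normal}
For every $U\in\cN$,
\[
\dom\sigma_{\cB_U}\subset K\qquad\text{and}\qquad
\mathrm N_{\dom f}(x)\subset[\cco\cB_U]_\infty.
\]
If $\omega<\infty$, both inclusions are equalities for all sufficiently small
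$U$.
\end{theo}

\begin{proof}
The first inclusion follows from Lemmas \ref{basic}(i) and \ref{key}(a). Now
suppose that \eqref{D} holds and that $U\subset\frac12V\cap[p\le1]$. Dividing
\eqref{up} by $1+g_t+|e_t(y,y^*)|$ gives
\begin{equation}\label{Bbound}
\sigma_{\cB_U}(z)\le|f(z)|+1+(\eta+\kappa)(p(z)+1)\qquad(z\in V\cap\dom f).
\end{equation}
Each $u\in K$ has a positive multiple in $V\cap\dom f$, so
$K\subset\dom\sigma_{\cB_U}$. The assertions on the normal cone follow from
\eqref{rec}.
\end{proof}

\section{The subdifferential of the supremum}\label{s4}

We keep the notation of Section \ref{s3} and put
\[
q(u):=\inf_{\eps>0,\ U\in\cN}\sigma_{\cS_{\eps,U}}(u),
\qquad\text{so that}\qquad\cS(x)=\{x^*\in X^*:x^*\le q\}.
\]

\begin{theo}\label{main}
Let $\{f_t\}_{t\in T}$ be any family in setting \textup{(S1)}, \textup{(S2)} or
\textup{(S3)}, and let $f:=\sup_tf_t$ be finite at $x$.
\begin{itemize}
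\item[\textup{(i)}] We always have $\overline Df(x;\cdot)\le q$, and hence
$\partial_rf(x)\subset\cS(x)$.
\item[\textup{(ii)}] If $\omega<\infty$, then $\partial_Cf(x)\subset\cS(x)$ and
$q\le\underline Df(x;\cdot)+\omega p$.
\item[\textup{(iii)}] If $\omega=0$, then $f'(x;\cdot)$ exists and equals $q$,
and
\begin{equation}\label{formula}
\partial_rf(x)=\partial_Cf(x)=\bigcap_{\eps>0,\ U\in\cN}
\cco\bigl(\cA_{\eps,U}+\eps(\cB_U\cup\{\theta\})\bigr).
\end{equation}
When $X$ is normed, this set is also $\partial_Ff(x)$.
\end{itemize}
\end{theo}

\begin{rem}[before the proof]
If the $f_t$ have a common Lipschitz constant near $x$, then $\omega<\infty$
and $\cB_U$ is equicontinuous for small $U$. This set then drops out of
\eqref{S}, and (ii) becomes an estimate of the kind found in \cite{Cl,MN}. The
coefficient of $\omega p$ in (ii) is optimal: the single function $-|\cdot|$ on
$\R$ has $\omega=2$ and $q=|\cdot|$ at $x=0$.
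\end{rem}

\begin{proof}
The sets $\cS_{\eps,U}$ shrink with $\eps$ and $U$, so we may assume
$\eps\le1$. Since $\cA_{\eps,U}\ne\emptyset$,
\begin{equation}\label{split}
\sigma_{\cS_{\eps,U}}=\sigma_{\cA_{\eps,U}}+\eps\max\{\sigma_{\cB_U},0\}.
\end{equation}

(i) Suppose that $\sigma_{\cS_{\eps,U}}(u)<c$ with $c$ real. By \eqref{split},
Lemma \ref{key} applies, and its part (a) gives $\overline Df(x;u)\le c$.

(ii) For the same $u$ and $c$, part (b) of that lemma gives $\ip{x^*}u\le c$
for every $x^*\in\partial_Cf(x)$. Thus $\partial_Cf(x)\subset\cS(x)$.

Next let $\eta,\kappa,V$ satisfy \eqref{D}, let $z\in V\cap\dom f$, and take
$U:=\frac12V\cap[p\le\eps]$. By \eqref{up},
\[
\sigma_{\cA_{\eps,U}}(z)\le f(z)+3\eps+(\eta+\kappa\eps)(p(z)+\eps).
\]
Insert this and \eqref{Bbound} into \eqref{split} and let $\eps\downarrow0$. We
get
\begin{equation}\label{qup}
q(z)\le f(z)+\eta p(z)\qquad(z\in V).
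\end{equation}
As $q$ is positively homogeneous, $q\le\underline Df(x;\cdot)+\eta p$. Now let
$\eta\downarrow\omega$.

(iii) By (i) and (ii), $f'(x;\cdot)=q$ and
$\partial_Cf(x)\subset\cS(x)=\partial_rf(x)$. Let $x^*\in\cS(x)$ and $\eta>0$.
By \eqref{qup}, $x^*\le f+\eta p$ near $\theta$. In a normed space this says,
as $\eta$ is arbitrary, that $x^*\in\partial_Ff(x)$; recall also that
$\partial_Ff(x)\subset\partial_rf(x)$. In general, take
$(u,c)\in\Tan_{\epi f}(\theta,0)$. There are $(u',c')$ arbitrarily near $(u,c)$
and arbitrarily small $s>0$ with $f(su')\le sc'$. For these,
$\ip{x^*}{u'}\le c'+\eta p(u')$. Passing to the limit and letting
$\eta\downarrow0$ gives $\ip{x^*}u\le c$. So $x^*\in\partial_Cf(x)$.
\end{proof}

We next specialize to the hypotheses of \cite{CH}. Only the set $B_\eps(x)$ in
\eqref{CH} has to be changed.

\begin{cor}\label{convex}
Let $f_t:X\to\R\cup\{\pm\infty\}$, $t\in T$, be lsc convex functions on a
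locally convex space, let $f(x)\in\R$, and put
$\widehat B(x):=\bigcup_{t\in\cP,\,\delta\ge0}(1+g_t+\delta)^{-1}
\partial_\delta f_t(x)$. Then
\[
\partial f(x)=\bigcap_{\eps>0}\cco\bigl(A_\eps(x)+\eps(\widehat B(x)\cup
C_\eps(x)\cup\{\theta\})\bigr).
\]
Moreover, $f'(x;u)\le\sigma_{A_\eps(x)}(u)$ for all $u\in K$ and $\eps>0$.
\end{cor}

\begin{proof}
An improper $f_t$ equals $-\infty$ on its closed convex domain. Replace it by
$\mathrm I_{\dom f_t}-1$. This does not change $f$ on the neighborhood $[f>-1]$
of $\theta$. Then replace each function by all its continuous affine minorants.
The new family is in setting (S3), with $\omega=0$ and with zero linearization
errors. Its members are the functions $a-g_t-\delta$ with $t\in\cP$ and
$a\in\partial_\delta f_t(\theta)$, and the functions $a-1-\delta$ with
$t\notin\cP$ and $a\in\mathrm N^\delta_{\dom f_t}(\theta)$, where $\delta\ge0$.
For this family and $\eps<1$,
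\[
\cA_{\eps,U}\subset A_\eps(x),\qquad\cB_U\subset\widehat B(x)\cup C_1(x).
\]
Since $\eps C_1(x)=C_\eps(x)$, the inclusion ``$\subset$'' follows from
$\partial f(x)\subset\cS_{\eps^2,U}$. The last assertion follows from Theorem
\ref{normal} and Lemma \ref{key}(a).

Conversely, at $z\in\dom f$ the support functions of $A_\eps(x)$,
$\widehat B(x)$ and $C_\eps(x)$ are at most $f(z)+2\eps$, $|f(z)|+1$ and
$\eps$, respectively. Letting $\eps\downarrow0$ proves ``$\supset$''.
\end{proof}

For smooth nonconvex data, the gradients at $x$ can be enough.

\begin{exam}
Let the $f_t$ be $C^1$ functions on a Banach space, and suppose that
$\nabla f_t$ is $L(1+g_t)$-Lipschitz on a fixed ball around $x$. No bound on
$\nabla f_t(x)$ is assumed. On a small ball of radius $\delta$, \eqref{D} holds
with $\eta=\kappa=L\delta$, so $\omega=0$. Put
\[
G_\eps:=\cco\Bigl(\{\nabla f_t(x):t\in T_\eps(x)\}+
\eps\Bigl(\Bigl\{\frac{\nabla f_t(x)}{1+g_t}:t\in T\Bigr\}\cup\{\theta\}\Bigr)\Bigr).
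\]
If $\eps\le1$ and $U$ is the ball of radius $\delta$, then
$\sigma_{G_\eps}\le\sigma_{\cS_{\eps,U}}\le\sigma_{G_\eps}+3L\delta\|\cdot\|$.
Therefore $\partial_Ff(x)=\partial_Cf(x)=\bigcap_{\eps>0}G_\eps$.
\end{exam}

We now show that the dependence on the gap in Theorem \ref{main}(iii) is the
best possible.

\begin{prop}\label{sharp}
Let $k:[0,\infty[\,\to[0,\infty[$ be nondecreasing. Formula \eqref{formula}
holds for every family that satisfies \eqref{D} for some $V$, with $k(g_t)$ in
place of $\eta+\kappa g_t$, if and only if
\[
\lim_{g\downarrow0}k(g)=0\qquad\text{and}\qquad
\limsup_{g\to\infty}k(g)/g<\infty.
\]
\end{prop}

\begin{proof}
Under these two conditions, for each $\eta>0$ there is $\kappa$ with
$k(g)\le\eta+\kappa g$ for all $g\ge0$. So $\omega=0$.

For the converse, take $X=\R$, $x=0$, numbers $g_n>0$, and
\[
f_0\equiv0,\qquad f_n(y):=-g_n+k(g_n)\min\{y,0\}\quad(n\ge1).
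\]
This family satisfies the stated inequality, and $f\equiv0$. At each $y<0$ the
function $f_n$ has derivative $k(g_n)$ and linearization error $0$. If
$k_0:=\lim_{g\downarrow0}k(g)>0$, take $g_n=1/n$. Then $k(g_n)\in\cA_{\eps,U}$
for large $n$, so $k_0\in\cS(0)$. If the second condition fails, choose $g_n$
with $k(g_n)/(1+g_n)\to\infty$. Then $0\in\cA_{\eps,U}$ and $\cB_U$ is
unbounded above, so $[0,\infty[\,\subset\cS(0)$. In both cases
$\cS(0)\ne\{0\}$.
\end{proof}

The hypothesis $\omega<\infty$ cannot be dropped from the estimate of the
Clarke subdifferential.

\begin{exam}
In $\R^2$, with setting (S2), let $\Lambda:=\{0\}\cup\{4^{-n}:n\ge1\}$ and
$u:=(1,0)$. Let $f_1,f_2$ be the indicator functions of the closed sets
\[
D_1:=\R\times\Lambda,\qquad
D_2:=\{(s,\lambda(1-s)):s\in\R,\ \lambda\in\Lambda\}.
\]
The first is a union of horizontal lines and the second is a union of lines
through $u$. So a subgradient $y^*$ at $y$ satisfies $\ip{y^*}u=0$ or
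$\ip{y^*}u=\ip{y^*}y$. At $x=\theta$ this gives
$\sigma_{\cS_{\eps,U}}(\pm u)\le2\eps$, and thus
$\cS(\theta)\subset\{0\}\times\R$. However, the points $(0,4^{-n})$ are
isolated in $D_1\cap D_2$. Hence $\Tan_{D_1\cap D_2}(\theta)=\{\theta\}$ and
$\partial_Cf(\theta)=\R^2$.
\end{exam}

\section{Optimality conditions}\label{s5}

Consider the program
\[
(\mathtt P)\qquad\inf\ f_0(z)\quad\text{subject to }f_t(z)\le0,\ t\in T,
\]
where $0\notin T$, the objective $f_0$ is locally Lipschitz, and the
constraints are in one of the three settings. For a feasible point $x$ and
$U\in\cN$, let $\mathcal M_U$ consist of $\theta$ and all vectors $\lambda y^*$
with
\[
\lambda\ge0,\quad t\in T,\quad y\in x+U,\quad y^*\in\partial f_t(y),\quad
\lambda\bigl(|f_t(x)|+|e_t(y,y^*)|\bigr)\le1.
\]
After scaling by $\eps$, the last inequality becomes an approximate
complementarity condition. The following rule needs no constraint qualification
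and no convexity. For convex programs it is in the spirit of the sequential
multiplier rules of \cite{Th}.

\begin{theo}
If $x$ is a local solution of $(\mathtt P)$, then
\begin{equation}\label{kkt}
\theta\in\partial_Cf_0(x)+\bigcap_{\eps>0,\ U\in\cN}\cco(\eps\mathcal M_U).
\end{equation}
If all the functions are convex, every feasible $x$ satisfying \eqref{kkt} is a
global solution.
\end{theo}

\begin{proof}
Let $F$ be the feasible set. The family consisting of the zero function and the
functions $nf_t$, with $n\ge1$ and $t\in T$, has supremum $\mathrm I_F$. Its
set $\cB_U$ lies in $\mathcal M_U$. By Theorem \ref{normal}, the convex cone
$Q_U:=\dom\sigma_{\mathcal M_U}$ consists of feasible directions at $x$. Hence
$f_0^\circ(x;\cdot)\ge0$ on $Q_U$, and by continuity on its closure $Q_U^{--}$.
By separation, the compact convex set $-\partial_Cf_0(x)$ meets
\[
Q_U^-=[\cco\mathcal M_U]_\infty=\bigcap_{\eps>0}\cco(\eps\mathcal M_U).
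\]
These closed cones shrink with $U$, so compactness gives \eqref{kkt}.

In the convex case, for $z\in F$ and $\lambda y^*$ as in the definition of
$\mathcal M_U$,
\[
\ip{\lambda y^*}{z-x}\le\lambda\bigl(f_t(z)-f_t(x)+e_t(y,y^*)\bigr)\le1.
\]
So the intersection in \eqref{kkt} lies in $\mathrm N_F(x)$, and $x$ is optimal.
\end{proof}

\section{The convex framework with the original weights}\label{s6}

In this section the data are lsc and convex on an arbitrary locally convex
space. We write the right-hand side of \eqref{CH} as
$R(x)=\bigcap_{\eps>0}R_\eps$.

\begin{exam}\label{ex:false}
On $\R$, let $f_n(y):=|ny-1|-1$ for $n\ge1$, and let $x=0$. Then
$f=\mathrm I_{\{0\}}$ and $\partial f(0)=\R$. Every function is proper and
active, so $B_\eps(0)=C_\eps(0)=\emptyset$ whatever the weights. For $\eps\le2$
we have $\partial_\eps f_n(0)=[-n,-n+n\eps]$. Consequently
\[
R(0)=\ ]-\infty,-1]\ne\partial f(0).
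\]
The faulty step in \cite{CH} is Lemma 1, which asserts that rescaling the
functions by comparable weights preserves a recession cone. Here, for $\eps<1$,
the closed convex hull of $\bigcup_n\partial_\eps(\alpha f_n)(0)$ has recession
cone $]-\infty,0]$ when $\alpha=1$, and $\R$ when $\alpha=\eps/2$. Formula
\eqref{formula} recovers the missing directions: $f_n$ has slope $n$ and
linearization error $2$ at $y=2/n$, so $n/3\in\cB_U$ for large $n$.
\end{exam}

To locate all failures, fix $f\in\Gamma_0(X)$ and $x\in\dom f$. A
\emph{representation} of $f$ is a family of lsc convex functions with supremum
$f$. For $y\in\dom f$ and $u\in X$, put
\begin{gather*}
\Delta(y):=f(x)-f(y)+f'(y;y-x)\in[0,+\infty],\\
m(u):=\inf_{r>0}\ \sup\{-f'(y;-u):y\in\dom f,\ \Delta(y)<r\}.
\end{gather*}
The function $m$ and the cone $K=\R_+(\dom f-x)$ depend only on $f$ and $x$.

\begin{theo}\label{range}
Every representation of $f$ satisfies $R(x)\subset\partial f(x)$, and the
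intersection of the sets $R(x)$ over all representations is
\begin{equation}\label{core}
\{x^*\in\partial f(x):\ip{x^*}u\le m(u)\text{ for all }u\notin-K\}.
\end{equation}
Consequently, \eqref{CH} holds for every representation of $f$ if and only if
$\sigma_{\partial f(x)}\le m$ on $X\setminus(-K)$.
\end{theo}

\begin{proof}
In Steps 1--3 we fix a representation and $\eps>0$. Put $h_t:=\rho_t(f_t+g_t)$
for $t\in\cP$, and $h_t:=\mathrm I_{\dom f_t}$ otherwise. Then
$h_t\in\Gamma_0(X)$ and $h_t(\theta)=0$, and the sets
$\partial_\eps h_t(\theta)$ have union $A_\eps(x)\cup B_\eps(x)\cup C_\eps(x)$.
Note that $A_\eps(x)\ne\emptyset$ and $\sigma_{R_\eps}\ge\sigma_{A_\eps(x)}$.

\textbf{Step 1.} Let $z\in\dom f$. Since $\rho_t\le1$ and $\rho_tg_t\le\eps$,
we have $h_t(z)\le|f(z)|+\eps$. Hence
\begin{equation}\label{Rup}
\sigma_{R_\eps}(z)\le f(z)+2\eps+\eps(|f(z)|+2\eps).
\end{equation}
Letting $\eps\downarrow0$ gives $R(x)\subset\partial f(x)$.

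\textbf{Step 2.} We show that $f'(x;u)\le\sigma_{R_\eps}(u)$ for
$u\in K\cup(-K)$. For $u\in K$ this is in Corollary \ref{convex}. By
homogeneity, it remains to prove that $u\in K$ whenever $-u\in\dom f$ and
$\sigma_{R_\eps}(u)<\infty$.

In that case there is $M>0$ with $\sigma_{\partial_\eps h_t(\theta)}(u)<M$ for
all $t$. By \eqref{supp}, there are $s_t>0$ with $h_t(s_tu)+\eps<Ms_t$.
Convexity gives $h_t(s_tu)\ge-s_th_t(-u)\ge-Ls_t$, where $L:=|f(-u)|+\eps$.
Thus $s_t>s:=\eps/(2M+L)$, and so $h_t(su)\le Ms$ for every $t$. For
$t\notin\cP$ this means that $su\in\dom f_t$. For $t\in\cP$ it gives
\[
f_t(su)\le-g_t+Ms(1+2g_t/\eps)\le Ms.
\]
Hence $u\in K$.

\textbf{Step 3.} We show that $m\le\sigma_{A_\eps(x)}$. Let $c<m(u)$ be real.
There is $y\in\dom f$ with $\Delta(y)<\eps$ and $f'(y;-u)<-c$. So for some
$s>0$,
\[
f((1+s)y)<(1+s)f(y)+s\eps,\qquad f(y-su)<f(y)-cs.
\]
Choose a continuous affine minorant $\ell=a+\ell(\theta)$ of some proper $f_t$,
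with $\ell(y)$ so close to $f(y)$ that both inequalities hold with $\ell(y)$ in
place of $f(y)$. Since $\ell\le f$, they yield $\ell(\theta)>-\eps$ and
$\ip au>c$. The first of these shows that $t\in T_\eps(x)$ and
$a\in\partial_\eps f_t(\theta)$. Thus $\sigma_{A_\eps(x)}(u)>c$.

By Steps 2 and 3, the set \eqref{core} lies in $R(x)$ for every representation.

\textbf{Step 4.} Let $u\notin-K$ and let $c>m(u)$ be real. We construct a
representation with $\sigma_{R(x)}(u)\le c$, which will finish the proof.
Choose $r>0$ such that every $y\in\dom f$ satisfies $\Delta(y)>r$ or
$-f'(y;-u)<c$. Let $\mathcal L$ be the set of minorants $\ell=a-e$ of $f$, with
$a\in X^*$ and $e\in\R$, such that
\[
e\ge r\qquad\text{or}\qquad\ip au\le c.
\]
We claim that $\sup\mathcal L=f$. Outside $\dom f$ this holds because
$\ell-r\in\mathcal L$ for every continuous affine minorant $\ell$ of $f$. For
$y\in\dom f$ and $\tau>0$, \eqref{supp} provides $a\in\partial_\tau f(y)$ with
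$\ip ay-f(y)>r$ or $\ip au<c$. Then $f(y)-\tau+\ip a{\cdot-y}\in\mathcal L$,
and the claim follows.

Let $\ell=a-e\in\mathcal L$. If $\ip au\le c$, put $f_\ell:=\ell$. Otherwise
$e\ge r$. Since $-u\notin K$, \eqref{supp} gives
$\sigma_{\partial_{r/4}f(\theta)}(-u)=+\infty$. So we can choose
$a'\in\partial_{r/4}f(\theta)$ with $\ip{a'}u\le-2|\ip au|$, and we put
\[
f_\ell:=\max\{a-e,\ a'-r/4\}.
\]
In both cases $\ell\le f_\ell\le f$, so $\{f_\ell\}_{\ell\in\mathcal L}$ is a
representation of $f$.

Let $\eps<r/4$. A function of the second kind has gap $r/4$, so it is not
$\eps$-active, and
$\partial_\eps(\rho_\ell f_\ell)(\theta)\subset\rho_\ell\,
\partial_{r/2}f_\ell(\theta)$. The elements of $\partial_{r/2}f_\ell(\theta)$
are the vectors $(1-\lambda)a'+\lambda a$ with $\lambda\in[0,1]$ and
$\lambda(e-r/4)\le r/2$. This forces $\lambda\le2/3$, so they are nonpositive
at $u$. Taking the functions of the first kind into account, we get
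$\sigma_{R_\eps}(u)\le c+\eps|c|$. Hence $\sigma_{R(x)}(u)\le c$.
\end{proof}

The theorem has a simple geometric consequence: at every corner of the domain,
\eqref{CH} fails for some family.

\begin{cor}
Let $D\subset X$ be closed and convex, and let $x\in D$ with
$\mathrm N_D(x)\ne\{\theta\}$. Formula \eqref{CH} holds for all families with
$\dom f=D$ and $f(x)\in\R$ if and only if $\R_+(D-x)$ contains an open
half-space $[n^*<0]$ with $n^*\in X^*\setminus\{\theta\}$. In finite
dimensions, this means that $\mathrm N_D(x)$ is a half-line.
\end{cor}

\begin{proof}
For necessity, take $f=\mathrm I_D$, so that $m\le0$. Let
$n^*\in\mathrm N_D(x)\setminus\{\theta\}$. If $\ip{n^*}u>0$, then
$\sigma_{\partial f(x)}(u)>m(u)$, and Theorem \ref{range} forces $u\in-K$. Thus
$[n^*<0]\subset K$.

For sufficiency, let $x^*\in\partial f(x)$ and $\eps>0$. By Step 2 above,
$x^*\le\sigma_{R_\eps}$ outside $\ker n^*$. Fix $v$ with $\ip{n^*}v<0$. Then
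$v\in K$, so $\sigma_{R_\eps}(v)$ is finite by \eqref{Rup}. For $u\in\ker n^*$
and $\tau>0$,
\[
\ip{x^*}{u+\tau v}\le\sigma_{R_\eps}(u)+\tau\sigma_{R_\eps}(v).
\]
Letting $\tau\downarrow0$ shows that $x^*\le\sigma_{R_\eps}$ on $X$, that is,
$x^*\in R_\eps$. The last assertion holds because a finite-dimensional convex
cone has the same interior as its closure.
\end{proof}

\section{Concluding remarks}

A supremum formula in which the functions contribute separately does not depend
on convexity for its upper estimate. Once subgradients are weighted by both the
gap and the linearization error, that estimate holds for all lsc families on a
Banach space. Equality needs only a convexity defect controlled by the gap, at
the rate identified in Proposition \ref{sharp}. With the weights of \cite{CH},
which depend on the gap alone, equality is guaranteed for all representations
exactly in the cases described by Theorem \ref{range}.

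\end{document}
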